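# THE STOCHASTIC ORDERING PROBLEM AND ITS DUAL

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Suppose that the members of a sample are classified by population $i\in\Omega$ and by outcome $j\in S$, where $\Omega$ and $S$ are finite partially ordered sets. Let $w_{ij}\ge 0$ be the relative frequencies, so that $\sum w_{ij}=1$. If the outcome is known to increase stochastically with the population, maximum likelihood leads to the problem

$$\text{(I)}\qquad \text{Maximize } \sum_{i,j} w_{ij}\log p_{ij}\qquad \text{Subject to } p\in\mathcal P .$$

Here $\mathcal P$ consists of the matrices whose rows are distributions on $S$, stochastically increasing in $i$. We call this the stochastic ordering problem.

Brunk, Franck, Hanson and Hogg (1966) solved it for two populations, and Barlow and Brunk (1970, Section 5) explained their solution by showing that the problem is dual to an isotonic regression. For partially ordered outcomes see Robertson and Wright (1974) and Sampson and Whitaker (1989). With more populations, Kuhn–Tucker multipliers and Fenchel duality have served to construct iterative algorithms [cf. Feltz and Dykstra (1985), Dykstra and Feltz (1989)].

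We ask whether the dual is then still an estimation problem, and if so, what it estimates. The candidate is obtained by reading the same table in the other direction and reversing the hypothesis:

$$\text{(II)}\qquad \text{Maximize } \sum_{i,j} w_{ij}\log q_{ij}\qquad \text{Subject to } q\in\mathcal Q .$$

Here $\mathcal Q$ consists of the matrices whose columns are distributions on $\Omega$, stochastically *decreasing* in $j$.

In Section 3 we show that if the Hasse diagram of either ordering is a tree, the two solutions multiply to give the data:

$$\hat p_{ij}\,\hat q_{ij}=w_{ij}. \tag{1.1}$$

For connected orderings, (1.1) holds for every table only in this case. Section 4 contains applications. In particular, for two simple orderings a tiled square plays the part of the taut string.

Sections 5 and 6 treat large samples from a vector $X\in R^d$ and a real $Y$ whose copula has a density in $L^{1+\eta}$ for some $\eta>0$. The solution of (I) converges to the maximizer of an explicit concave functional. The solution of (II) converges as well, provided a certain density has total mass one. For nonsingular normal data, in every dimension, this condition holds and we find both limits in closed form. They are governed by the *geometric mean* regression of $Y$ on $X$, and not by the least squares regression.

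## 2. PROPERTIES OF ORDERED SETS AND ISOTONIC FUNCTIONS

Write $(\cdot,\cdot)$ for the usual inner product. A distribution $\mu$ is stochastically smaller than $\nu$ if $(\mu,h)\le(\nu,h)$ for all isotonic $h$. It suffices to test indicators of upper sets. The Hasse diagram has an edge $e=(i,i')$ out of $i$ and into $i'$ whenever $i'$ covers $i$. The words "connected" and "tree" refer to the underlying undirected graph.

A closed convex cone is *proper* if it has interior points and contains no line. It is *simplicial* if it is generated by a basis. We denote the positive dual of a cone $K$ by $K^+$. A proper cone is simplicial if and only if its dual is.

In the space of vectors on $\Omega$ with sum zero, let $K_\Omega$ be the cone of isotonic vectors. Its dual $K_\Omega^+$ is generated by the vectors $\delta_{i'}-\delta_i$, one for each edge $(i,i')$. If $\Omega$ is connected, both cones are proper. Each generator is extreme, because an edge is the only directed path between its ends. As the dimension is $|\Omega|-1$, the cones are simplicial exactly when the diagram is a tree.

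We shall use three known results.

**Theorem 2.1:** [Aubrun, Lami, Palazuelos and Plávala (2021), Theorem A]

*Let $K_1,K_2$ be finite dimensional proper cones, neither simplicial. There is a tensor $u$ with $(u,x\otimes y)\ge0$ for all $x\in K_1^+$, $y\in K_2^+$, which lies outside the closed convex cone generated by the $x\otimes y$ with $x\in K_1$, $y\in K_2$.*

**Theorem 2.2:** [Strassen (1965)]

*A finite stochastically increasing sequence of distributions on a finite partially ordered set is the sequence of marginals of a random nondecreasing sequence.*

**Theorem 2.3:** [Chabrillac and Crouzeix (1987)]

*An isotonic real function on $(0,1)^D$ is measurable and almost everywhere differentiable.*

Let $\mathcal F$ be the class of isotonic functions from $(0,1)^D$ to $[0,1]$. Integration along lines gives $\int\partial_kF\le1$ for $F\in\mathcal F$. Helly's selection argument shows that $\mathcal F$ is compact in $L^1$.

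## 3. THE DUAL OF THE STOCHASTIC ORDERING PROBLEM

One half of the duality needs no assumption on the orderings. We write $p_i$ for the $i$th row of $p$.

**Lemma 3.1:**

*If $\hat p$ solves (I), there is a $q\in\mathcal Q$ with $\hat p_{ij}q_{ij}=w_{ij}$ for all $i,j$.*

**Proof:**

The constraints are linear, and $\hat p_{ij}>0$ wherever $w_{ij}>0$, so the Kuhn–Tucker conditions hold. For each edge $e=(i,i')$ of $\Omega$, combine the multipliers of the upper set constraints into one isotonic function $h_e$ on $S$. Then $(\hat p_{i'}-\hat p_i,h_e)=0$, and there are constants $c_i$ such that

$$q_{ij}=c_i+\sum_{e\text{ out of }i}h_e(j)-\sum_{e\text{ into }i}h_e(j) \tag{3.1}$$

satisfies $q_{ij}\ge0$ and $\hat p_{ij}q_{ij}=w_{ij}$.

For any $q$ of the form (3.1) and any $p\in\mathcal P$,

$$\sum_{i,j}p_{ij}q_{ij}=\sum_ic_i-\sum_{e=(i,i')}(p_{i'}-p_i,h_e). \tag{3.2}$$

Taking $p=\hat p$ gives $\sum c_i=1$, so each column of $q$ has sum one. If $L$ is a lower set of $\Omega$, no edge enters $L$ from outside. Hence

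$$\sum_{i\in L}q_{ij}=\sum_{i\in L}c_i+\sum_{e\text{ leaving }L}h_e(j)$$

is isotonic in $j$. Thus $q\in\mathcal Q$. ||

**Theorem 3.2:**

*Consider the following statements.*

*(a) For every table $w$, all solutions of (I) and (II) satisfy (1.1).*

*(b) $\sum_{i,j}p_{ij}q_{ij}\le1$ for all $p\in\mathcal P$ and $q\in\mathcal Q$.*

*(c) The Hasse diagram of $\Omega$ or of $S$ is a tree.*

*Then (a) and (b) are equivalent, and both follow from (c). If $\Omega$ and $S$ are connected, all three are equivalent. Under (b), any $p\in\mathcal P$ and $q\in\mathcal Q$ with $p_{ij}q_{ij}=w_{ij}$ solve (I) and (II).*

**Proof:**

Assume (b), and let $p\in\mathcal P$, $q\in\mathcal Q$ have entrywise product $w$. For $q'\in\mathcal Q$, Jensen's inequality gives

$$\sum_{w_{ij}>0} w_{ij}\log\frac{q'_{ij}}{q_{ij}}=\sum_{w_{ij}>0} w_{ij}\log\frac{p_{ij}q'_{ij}}{w_{ij}}\le\log\sum_{w_{ij}>0}p_{ij}q'_{ij}\le0 .$$

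So $q$ solves (II), and in the same way $p$ solves (I). Equality requires $p_{ij}q'_{ij}=w_{ij}$ in the occupied cells, and then by (b) in all cells. Together with Lemma 3.1 this proves (a).

Suppose instead that $m=\sum p_{ij}q_{ij}>1$ for some $p\in\mathcal P$, $q\in\mathcal Q$. For the table $w_{ij}=p_{ij}q_{ij}/m$, the two maxima add up to at least $\sum w_{ij}\log w_{ij}+\log m$. Under (a) they would add up to $\sum w_{ij}\log w_{ij}$. Hence (a) implies (b).

Next let $\Omega$ be a tree and $q\in\mathcal Q$. Deleting an edge $e=(i,i')$ leaves two components, and the component $L_e$ containing $i$ is a lower set. So $h_e(j)=\sum_{l\in L_e}q_{lj}$ is isotonic. Subtracting from one the masses of the branches at $i$, we obtain (3.1) with $c_i$ equal to one minus the number of edges out of $i$. These constants have sum one, and (b) follows from (3.2). If $S$ is a tree, transpose the table and reverse the ordering of $S$. This interchanges $\mathcal P$ and $\mathcal Q$.

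Finally, let both diagrams be connected and neither a tree. Apply Theorem 2.1 to $K_\Omega$ and $K_S^+$, and separate $u$ from the cone named there. We obtain matrices $u,v$, with all row and column sums zero, such that $(u,v)<0$ and

$$(u,x\otimes y)\ge0\quad(x\in K_\Omega^+,\ y\in K_S),\qquad (v,x\otimes y)\ge0\quad(x\in K_\Omega,\ y\in K_S^+).$$

For small $\epsilon>0$, these inequalities say that $p_{ij}=|S|^{-1}+\epsilon u_{ij}$ belongs to $\mathcal P$ and $q_{ij}=|\Omega|^{-1}-\epsilon v_{ij}$ belongs to $\mathcal Q$. But $\sum p_{ij}q_{ij}=1-\epsilon^2(u,v)>1$, so (b) fails. ||

**Remark:**

The smallest connected example of failure is $\Omega=S=\{0,1\}^2$. Let $p$ be the identity matrix, and let $q$ be the permutation matrix which exchanges the least and greatest elements. Then $\sum p_{ij}q_{ij}=2$.

When $S$ is simply ordered, (1.1) can also be derived from the entropy splitting theorem of Csiszár, Körner, Lovász, Marton and Simonyi (1990). The maximum in (I) is then, up to sign, the entropy of a partial ordering of the cells [cf. Kahn and Kim (1995)]. Acyclic Hasse diagrams play a similar role in the work of Fill and Machida (2001) on monotone couplings.

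## 4. APPLICATIONS

### Two Populations

Let $\Omega=\{1,2\}$ with $1\le2$, let $S$ be arbitrary, and suppose no column is empty. Problem (II) asks for isotonic binomial probabilities $q_{1j}$. Its solution is the isotonic regression $g^*$ of $w_{1j}/w_{\cdot j}$ with weights $w_{\cdot j}$. Thus (1.1) gives the known formulas $\hat p_{1j}=w_{1j}/g_j^*$ and $\hat p_{2j}=w_{2j}/(1-g_j^*)$ in the occupied cells.

### Splitting the Test of Independence

If either diagram is a tree, (1.1) yields

$$\sum w_{ij}\log\frac{w_{ij}}{w_{i\cdot}w_{\cdot j}}=\sum w_{ij}\log\frac{\hat p_{ij}}{w_{\cdot j}}+\sum w_{ij}\log\frac{\hat q_{ij}}{w_{i\cdot}} .$$

So the log likelihood ratio for independence against all alternatives is exactly the sum of those against the one-sided alternatives $\mathcal P$ and $\mathcal Q$.

### The Tiled Square

Let $\Omega=\{1,\dots,k\}$ and $S=\{1,\dots,r\}$ be simply ordered. For $p\in\mathcal P$ and $q\in\mathcal Q$, put $F_{ij}=\sum_{l\le j}p_{il}$ and $G_{ij}=\sum_{l\le i}q_{lj}$, and form the open rectangles

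$$R_{ij}=(G_{i-1,j},G_{ij})\times(F_{i,j-1},F_{ij}).$$

**Theorem 4.1:**

*The $R_{ij}$ are disjoint subsets of the unit square. The matrices $p,q$ solve (I) and (II) if and only if each $R_{ij}$ has area $w_{ij}$. In that case the rectangles tile the square, and*

$$F_{kj}\le\sum_{l\le j}w_{\cdot l}\le F_{1j},\qquad j=1,\dots,r. \tag{4.1}$$

**Proof:**

If $i\le i'$ and $j>j'$, then $F_{i,j-1}\ge F_{i'j'}$, so $R_{ij}$ lies above $R_{i'j'}$. If $i<i'$ and $j\le j'$, then $G_{ij}\le G_{i'-1,j'}$, so $R_{ij}$ lies to the left of $R_{i'j'}$. Every pair of cells falls under one of these cases. The second assertion is Theorem 3.2.

The rectangles with second index at most $j$ lie below height $F_{1j}$, and the others lie above height $F_{kj}$. Comparing areas gives (4.1). ||

For $k=2$, (4.1) is Theorem 5.2 of Barlow and Brunk (1970). Tilings with prescribed areas are studied by Wimer, Koren and Cederbaum (1988) and by Eppstein, Mumford, Speckmann and Verbeek (2012). Abrams and Kenyon (2017) obtain them by maximizing a weighted product of heights.

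## 5. THE TWO ESTIMATES FOR LARGE SAMPLES

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X\in R^d$ and $Y$ is real. Let $\Omega$ consist of the $X_i$, ordered coordinatewise, and let $S$ consist of the $Y_i$. Give each observed pair weight $1/n$. We do not assume that the true distribution obeys either order restriction.

Put $D=d+1$, $U=-X$ and $Z=(U,Y)$. Both problems depend only on ranks, so we may apply an increasing transformation to each coordinate. We suppose that, after this is done,

$$Z\text{ has a density }f\text{ on }C=(0,1)^D,\quad\text{and}\quad\int f^{1+\eta}<\infty\ \text{ for some }0<\eta\le1. \tag{5.1}$$

There are then no ties, with probability one. Choose any solutions of (I) and (II), and let $\hat p_i,\hat q_i$ be their entries at the $i$th observed pair. Since $S$ is simply ordered, $\hat p_i\hat q_i=1/n$.

Let $\hat F_n$ be any member of $\mathcal F$ such that $\hat F_n(U_i,\cdot)$ is the distribution function fitted by (I) at $X_i$. Let $\hat G_y$ be the distribution of $U$ fitted by (II) at the largest $Y_i\le y$, or at the smallest $Y_i$ if there is none. Thus $\hat G_y$ is the maximum likelihood estimate of a stochastically increasing family of $d$-variate distributions. Put $\mu_n(du,dy)=\hat G_y(du)\,dy$.

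For weights $p_1,\dots,p_n$ and for $F\in\mathcal F$, define

$$\Lambda(p)=\frac1n\sum_{i=1}^n\log(n^{1/D}p_i),\qquad J(F)=\frac1D\int_{\{f>0\}} f\log\frac{\partial_1F\cdots\partial_DF}{f}.$$

Since $f\log^+(\partial_kF/f)\le\partial_kF$ and $f\log f$ is integrable, $J$ is well defined and bounded above. It may equal $-\infty$. It is concave, and it is unaffected by smooth increasing changes of the separate coordinates.

**Theorem 5.1:**

*Assume (5.1). Then $J$ has a maximizer $F^\circ$ in $\mathcal F$, unique almost everywhere on $\{f>0\}$, and $F^\circ(Z)$ is uniform on $[0,1]$. The following limits hold in probability.*

*(i) $\int|\hat F_n-F^\circ|f\to0$.*

*(ii) $\Lambda(\hat p)\to c_D+J(F^\circ)$, where the finite constant $c_D$ depends only on $D$.*

*(iii) Let $g^\circ=f/(D\,\partial_DF^\circ)$, with $g^\circ=0$ where $f=0$. Then $\int g^\circ\le1$. If $\int g^\circ=1$, then $\mu_n$ converges weakly to the distribution with density $g^\circ$.*

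The proof is given in Section 6. For $D=2$ and constant $f$, the same functional governs the scaling limit which Abrams and Kenyon (2017) found for the regular square lattice. Notice that the exact factorization (1.1) acquires a factor $D$ in the limit: $f=D\,\partial_DF^\circ\cdot g^\circ$.

### Normal Data

We return to the original coordinates. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Theorem 5.2:**

*Let $(X,Y)$ be normal with mean zero and nonsingular covariance matrix. There is a unique solution $\beta$ of the problem*

$$\text{Minimize }\ \frac{\operatorname{Var}(Y-\beta\cdot X)}{(\beta_1\cdots\beta_d)^{2/(d+1)}}\qquad\text{Subject to }\ \beta_1,\dots,\beta_d>0. \tag{5.2}$$

*Put $\tau^2=\operatorname{Var}(Y-\beta\cdot X)$. The following limits hold weakly, in probability, for each $x$ and each $y$.*

*(i) The distribution of $Y$ fitted by (I) at $x$ converges to $N(\beta\cdot x,\tau^2)$.*

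*(ii) The distribution of $X$ fitted by (II) at $y$ converges to that of the vector with coordinates $X_k+(Y-y)/\beta_k$.*

**Proof:**

Let $\Sigma$ be the covariance matrix of $Z$, which we may take to have unit diagonal. Condition (5.1) holds for the copula of $Z$, because $(1+\eta)\Sigma^{-1}-\eta I$ is positive definite for small $\eta$.

The strictly convex function $\frac12a^T\Sigma a-\frac1D\sum\log a_k$ has a unique minimum on the positive orthant [cf. Marshall and Olkin (1968)]. Minimizing first along rays shows that this problem is equivalent to (5.2), with $a=(\beta,1)/\tau$. At the minimum, $v=\Sigma a$ satisfies

$$v_k=\frac1{Da_k},\qquad k=1,\dots,D.$$

Hence $\xi=a\cdot Z$ is standard normal, and $W=Z-\xi v$ is independent of $\xi$.

We claim that $F^\circ(z)=\Phi(a\cdot z)$. Let $H$ be isotonic with values in $[0,1]$. From $\log t\le t-1$ we get

$$J(H)-J(F^\circ)\le E\,\frac1D\sum_k\frac{\partial_kH(Z)}{a_k\varphi(\xi)}-1=E\int_{-\infty}^\infty v\cdot\nabla H(W+sv)\,ds-1\le0 .$$

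The last step holds because $v>0$, so that $H$ is nondecreasing along each line $W+sv$. This proves the claim. As $F^\circ$ is continuous and $f>0$, convergence of monotone functions in $L^1(f)$ implies convergence at each point. This gives (i).

For a nonnegative function $\chi$,

$$\int\chi g^\circ=v_D\,E\,\frac{\chi(Z)}{\varphi(\xi)}=v_D\,E\int\chi(W+sv)\,ds=\int E\,\chi\Big(Z+(y-Y)\frac v{v_D}\Big)\,dy .$$

Since $v_k/v_D=1/\beta_k$, the function $g^\circ(\cdot,y)$ is the density of the vector with coordinates $U_k+(y-Y)/\beta_k$. In particular it has mass one for each $y$, and Theorem 5.1(iii) applies on the unit cube. For each upper orthant $O$, the function $\hat G_y(O)$ is monotone in $y$, and its integrals over intervals converge to those of a continuous function. It therefore converges at each $y$. This gives (ii). ||

The criterion (5.2) is the geometric mean of the $d+1$ mean squared distances to the plane $y=\beta\cdot x$, measured along the several axes. It defines the geometric mean regression [cf. Samuelson (1942), Draper and Yang (1997), Tofallis (2002)]. Its residual is correlated with every $X_k$, so it never coincides with the least squares regression. By contrast, the estimates of El Barmi and Mukerjee (2005) and of Henzi, Ziegel and Gneiting (2021), which use isotonic regression at each threshold, are consistent under their respective conditions.

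For $d=1$, unit variances and correlation $\rho$, the two limits are

$$N(x,\,2-2\rho)\qquad\text{and}\qquad N(-y,\,2+2\rho).$$

If $X_1,\dots,X_d,Y$ here denote independent coordinates with any continuous distribution functions $H_1,\dots,H_d,H$, rank invariance shows that the distribution function fitted by (I) tends to

$$\Phi\left(\frac{\Phi^{-1}(H(y))-\sum_k\Phi^{-1}(H_k(x_k))}{\sqrt{d+1}}\right).$$

Elvey Price and Park (2026) have found a hyperplane in normal scores as the limit in a different problem, that of a uniform random antichain.

The shapes of the tiles in Theorem 4.1 recover Fisher's transformation of the correlation coefficient.

**Corollary 5.3:**

*We have $c_2=\frac12\log2$. For bivariate normal data with $|\rho|<1$, in probability,*

$$\frac1n\sum_{i=1}^n\log\frac{\hat p_i}{\hat q_i}\to\frac12\log\frac{1+\rho}{1-\rho}.$$

**Proof:**

In Theorem 5.2,

$$J(F^\circ)=\frac1D\Big(\sum\log a_k+\frac12\log\det\Sigma\Big),$$

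which for $D=2$ equals $\frac14\log\frac{1+\rho}{1-\rho}-\frac12\log2$. Problem (II) is Problem (I) for the pair $(-Y,X)$, whose correlation is $-\rho$. Apply Theorem 5.1(ii) to both problems. The difference of the limits gives the second assertion, and $\Lambda(\hat p)+\Lambda(\hat q)=0$ gives the first. ||

## 6. PROOF OF THEOREM 5.1

We solve the problem locally on small boxes and join the solutions. Rescaling the axes reduces every box to a single standard one. This device comes from the study of longest chains [cf. Hammersley (1972), Deuschel and Zeitouni (1995), Calder, Esedoḡlu and Hero (2014)].

Put $\sigma(z)=z_1+\dots+z_D$. A *layout* of a finite set in $R^D$ assigns to each point $z$ a closed interval $I_z$, possibly of length zero, so that $\max I_z\le\min I_{z'}$ whenever $z\le z'$ and $z\ne z'$.

Nonnegative weights on the sample are *admissible* if their sum over each simply ordered subset is at most one. The lengths of a layout in $[0,1]$ are admissible. For $H\in\mathcal F$, the intervals $[H(U_i,Y_i-),H(Z_i)]$ form such a layout, and we call their lengths $p_i(H)$. In particular $p_i(\hat F_n)=\hat p_i$.

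A *path* is a continuous curve in $C$ along which no coordinate decreases and $y$ runs through $(0,1)$. For an open box $R\subset C$ with sides parallel to the axes, let $|\Gamma|_R$ be the length of the projection of $\Gamma\cap R$ on the $y$ axis.

By Theorem 2.2, given the data, there is a random nondecreasing step function of $y$ whose value at $y$ has distribution $\hat G_y$. Filling in its jumps gives a random path $\Gamma$ with $E_\Gamma|\Gamma|_R=\mu_n(R)$. This path passes through $Z_i$ with probability at least $\hat q_i=1/(n\hat p_i)$. Hence, for any positive weights $p$,

$$\Lambda(p)-\Lambda(\hat p)\le\log\Big(\frac1n\sum_i\frac{p_i}{\hat p_i}\Big)\le\log E_\Gamma\sum_{Z_i\in\Gamma}p_i . \tag{6.1}$$

Below, "eventually" means with probability tending to one.

### The Standard Box

**Lemma 6.1:**

*Let $r=\lceil n^{1/D}\rceil$. The sample has a layout in $[0,D]$ in which each $I_z$ lies within distance $D/r$ of $\sigma(z)$. Its lengths $Dp_i^0$ are such that, for some constant $M_0$, eventually*

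$$\frac1n\sum_i\log^2(n^{1/D}p_i^0)\le M_0,\qquad\frac1n\sum_i\big(\log^+(n^{1/D}p_i)\big)^2\le M_0\quad\text{for all admissible }p .$$

**Proof:**

Cut $C$ into $r^D$ equal cells, indexed by $m\in\{0,\dots,r-1\}^D$. Let $N_i$ be the number of sample points in the cell of $Z_i$. Divide the interval $[\sigma(m)/r,(\sigma(m)+1)/r]$ equally among the points of cell $m$, in the order of their last coordinates. This is a layout of the required kind, with $p_i^0=1/(DrN_i)$.

Given $Z_1$, the mean of $N_1$ is at most one plus the average of $f$ over its cell. By Jensen's inequality, $EN_1^\eta\le1+\int f^{1+\eta}$. Deleting $Z_i$ lowers $\sum_lN_l^{\eta/2}$ by at most $2N_i^{\eta/2}$, so by the Efron–Stein inequality this sum has variance $O(n)$. Consequently $n^{-1}\sum N_i^{\eta/2}$, and hence $n^{-1}\sum\log^2N_i$, is eventually bounded by a constant. This proves the first inequality.

The cells fall into at most $Dr^{D-1}$ diagonals in the direction $(1,\dots,1)$. Points in distinct cells of one diagonal are comparable. Choosing the heaviest point in each cell, we find $\sum p_i/N_i\le Dr^{D-1}$ for admissible $p$. Therefore

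$$\frac1n\sum_i\frac{n^{1/D}p_i}{N_i}\le D2^D .$$

The second inequality follows from $(\log^+st)^2\le2s+2\log^2t$ for $t\ge1$. ||

An *$\epsilon$-layout* of a finite set $A\subset[0,1]^D$ is a layout of a subset of $A$ with $I_z\subset[\sigma(z)-\epsilon,\sigma(z)+\epsilon]$. Omitted points are given length zero.

For a box $B=z_B+\prod_k[0,h/b_k]$, let $T_B$ be the increasing affine map of $B$ onto $[0,1]^D$, acting coordinatewise. Call a function $H$ *$\epsilon$-flat* on a set if, on that set,

$$|H(z)-H(z_B)-h\,\sigma(T_Bz)|\le\epsilon h .$$

**Lemma 6.2:**

*Let $H$ be $\epsilon$-flat on $B$, and let $A\subset B$ be finite. Take an $\epsilon$-layout of $T_BA$ and discard the points outside $(2\epsilon,1-2\epsilon)^D$. Multiply the remaining intervals by $h$ and add $H(z_B)$. If $z$ is retained and $z'\le z\le z''$ with $z',z''\in\partial B$, then $I_z\subset[H(z'),H(z'')]$.*

**Proof:**

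We have $\sigma(T_Bz'')\ge\sigma(T_Bz)+2\epsilon$. Therefore

$$\max I_z\le H(z_B)+h\big(\sigma(T_Bz'')-\epsilon\big)\le H(z'').$$

The lower bound is proved in the same way. ||

Let $\ell_L(t)=\max\{-L,\min\{L,\log t\}\}$ for $L>0$. Let $V_{L,\epsilon}(A,\nu)$ be the maximum of $\sum_{z\in A}\ell_L(\nu|I_z|)$ over all $\epsilon$-layouts of $A$. Then

$$\begin{gathered}\text{inserting or deleting a point changes }V\text{ by at most }L,\\ \text{replacing }\nu\text{ by }\nu'\text{ changes }V\text{ by at most }|A|\,|\log(\nu/\nu')|.\end{gathered} \tag{6.2}$$

**Lemma 6.3:**

*Let $A_m$ consist of $m$ independent uniform points of $C$. There are constants $\kappa_L$, bounded in $L$, with the following property. Given $L$ and $\theta>0$, for each sufficiently small $\epsilon$,*

$$\big|m^{-1}V_{L,\epsilon}(A_m,m^{1/D})-\kappa_L\big|\le\theta\quad\text{eventually.}$$

**Proof:**

Let $v_m(\epsilon)$ be the mean of $m^{-1}V_{L,\epsilon}(A_m,m^{1/D})$. It is nondecreasing in $\epsilon$. Put

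$$\kappa_L=\lim_{\epsilon\downarrow0}\limsup_mv_m(\epsilon).$$

By (6.2) and the Efron–Stein inequality, the variance of the same quantity is at most $2L^2/m$. For the stated property it therefore suffices to show that $\liminf_mv_m(\epsilon)\ge\kappa_L$ for every $\epsilon$.

Fix $\epsilon'\le\epsilon$ and an integer $m_0$. Cut the cube into $s^D$ equal subcubes, where $s=\lfloor(m/m_0)^{1/D}\rfloor$. In each, take an optimal $\epsilon'$-layout for $\nu=m^{1/D}/s$, and apply Lemma 6.2 with $H=\sigma$.

Suppose retained points $z\le z'$ belong to different subcubes. The segment joining them leaves the first subcube before it enters the second, so $\max I_z\le\min I_{z'}$. We have thus constructed an $\epsilon$-layout of $A_m$.

The number $N$ of points in a subcube satisfies $E|N-m_0|\le\sqrt{m_0}+o(1)$, and $\nu\to m_0^{1/D}$. The expected fraction discarded is at most $4D\epsilon'$, at a cost of at most $2L$ per point. By (6.2),

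$$\liminf_mv_m(\epsilon)\ge v_{m_0}(\epsilon')-L/\sqrt{m_0}-8DL\epsilon' .$$

Take the upper limit as $m_0\to\infty$, and then let $\epsilon'\to0$.

For boundedness use Lemma 6.1 with $f=1$. Its layout is an $\epsilon$-layout for large $m$, whence $\kappa_L\ge-\sqrt{M_0}$. For $\epsilon\le1$, the lengths of any $\epsilon$-layout become admissible on division by $D+2$, whence $\kappa_L\le\log(D+2)+\sqrt{M_0}$. ||

From now on $L$ is restricted to a sequence tending to infinity along which $\kappa_L$ converges. We call the limit $c_D$.

### Joining the Boxes

Let $F\in\mathcal F$ satisfy $J(F)>-\infty$, let $R\subset C$ be an open box, and let $t\ge0$. Define

$$b=\nabla F+(0,\dots,0,t1_R),\qquad\lambda=(b_1\cdots b_D/f)^{1/D},\qquad J_t=\int f\log\lambda .$$

The function $f\log\lambda$ is integrable, and $J_0=J(F)$.

We consider boxes $B=z_B+\prod_k[0,h_B/b_k(z_B)]$, each contained in $R$ or disjoint from it. Put $H_B=F+ty$ in the first case and $H_B=F$ in the second. Let $A_B$ be the image under $T_B$ of the sample points in $B$, and set

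$$\lambda_B=\lambda(z_B),\qquad\nu_B=n^{1/D}h_B/\lambda_B=\big(nf(z_B)\operatorname{vol}B\big)^{1/D}.$$

**Lemma 6.4:**

*Given $\theta>0$, there is a constant $M_1$ with the following property. For all large $L$, and all $\epsilon$ sufficiently small depending on $L$, there is a finite disjoint family of such boxes for which $|\log\lambda_B|\le M_1$, and $H_B$ is $\epsilon$-flat on $T_B^{-1}[-1,2]^D\subset C$. Moreover, eventually:*

*(a) all but at most $\theta n$ sample points lie in the boxes;*

*(b) $\big|n^{-1}\sum_B|A_B|\log\lambda_B-J_t\big|\le\theta$;*

*(c) $\big|n^{-1}\sum_BV_{L,\epsilon'}(A_B,\nu_B)-c_D\big|\le\theta$ for $\epsilon'=\epsilon$ and $\epsilon'=2\epsilon$;*

*(d) at most $(4D+2)\epsilon|A_B|$ points of each $A_B$ lie outside $(2\epsilon,1-2\epsilon)^D$.*

**Proof:**

Let $P$ be the distribution of $Z$. Let $E_M$ consist of the points outside $\partial R$ at which $F$ is differentiable, which are Lebesgue points of $f$ and $f\log\lambda$, and at which $f,b_1,\dots,b_D$ all lie in $[1/M,M]$. By Theorem 2.3, $P(E_M)\to1$. We take $M$ large and $M_1=2\log M$.

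If $z_B\in E_M$ and $h_B$ is small, then $B$ lies in $R$ or misses it, $H_B$ is flat as required, and

$$\int_B|f-f(z_B)|\le\epsilon P(B),\qquad\int_Bf\,|\log\lambda-\log\lambda_B|\le\epsilon P(B). \tag{6.3}$$

These boxes have bounded ratios of sides. By Vitali's covering theorem, finitely many disjoint ones have total probability at least $P(E_M)-1/M$. For large $M$ and small $\epsilon$, (a) and (b) now follow from (6.3), the integrability of $f\log\lambda$, and the law of large numbers.

By (6.3), the conditional distribution of $T_BZ$ given $Z\in B$ is within total variation distance $\epsilon$ of the uniform distribution. This gives (d). It also allows us to couple $A_B$ with a uniform sample of the same size, so that eventually they differ in at most $2\epsilon|A_B|$ points. Furthermore $|\log(\nu_B/|A_B|^{1/D})|\le2\epsilon$ eventually.

By (6.2), passing to the uniform sample and to the scale $|A_B|^{1/D}$ changes $V$ by at most $(4L+2)\epsilon|A_B|$. Statement (c) follows from Lemma 6.3, since $\kappa_L\to c_D$ and the total probability of the boxes is as near one as we please. ||

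**Lemma 6.5:**

*For $F,R,t$ as above and $\delta>0$, there eventually exist positive weights $p$ such that*

$$\Lambda(p)\ge c_D+J_t-\delta,\qquad\sum_{Z_i\in\Gamma}p_i\le1+t|\Gamma|_R\quad\text{for every path }\Gamma .$$

**Proof:**

In each box of Lemma 6.4, take an optimal $\epsilon$-layout of $A_B$ for the scale $\nu_B$, and apply Lemma 6.2 with $H=H_B$. Let $p_i'$ be the resulting lengths, with $p_i'=0$ at all other points.

A path meets a box in a single arc, if at all. By Lemma 6.2, the weights $p_i'$ on this arc add up to at most the increase of $H_B$ along it. The arcs are disjoint and $F\in\mathcal F$, so the total weight on $\Gamma$ is at most $1+t|\Gamma|_R$. As $p^0$ is admissible, the same is true of $p=(1-\alpha)p'+\alpha p^0$ for $0<\alpha<1$.

Put $\zeta_i=|\log(\alpha n^{1/D}p_i^0)|$. By Lemma 6.1, eventually $n^{-1}\sum\zeta_i^2\le M_\alpha$, where $M_\alpha$ depends only on $\alpha$ and $M_0$. For every $i$ we have $\log(n^{1/D}p_i)\ge-\zeta_i$. For $Z_i\in B$ we also have

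$$\log(n^{1/D}p_i)\ge\log(1-\alpha)+\log\lambda_B+\ell_L(n^{1/D}p_i'/\lambda_B)-(\zeta_i+M_1-L)^+ .$$

Sum these inequalities, using (a)–(d) and the Cauchy–Schwarz inequality. For $L>M_1$, eventually

$$\Lambda(p)\ge c_D+J_t+\log(1-\alpha)-2\theta-\sqrt{\theta M_\alpha}-\frac{M_\alpha}{L-M_1}-2L(4D+2)\epsilon .$$

Choose $\alpha,\theta,L,\epsilon$ in that order. ||

**Lemma 6.6:**

*Let $F\in\mathcal F$, and let $j>J(F)$ be real. There is an $L^1$ neighborhood $\mathcal N$ of $F$ in $\mathcal F$ such that, eventually, $\Lambda(p(H))\le c_D+j$ for all $H\in\mathcal N$.*

**Proof:**

Suppose first that $J(F)>-\infty$, and take the boxes of Lemma 6.4 with $t=0$. An isotonic function $H$ is bounded at any point by its averages over small boxes just below and just above that point. Hence, if $\|H-F\|_1$ is small enough,

$$|H(z)-F(z_B)-h_B\sigma(T_Bz)|\le2\epsilon h_B$$

on a neighborhood of each $B$. The layout defined by $H$ then rescales to a $2\epsilon$-layout of each $A_B$.

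Write $p_i=p_i(H)$. For $Z_i\in B$,

$$\log(n^{1/D}p_i)\le\log\lambda_B+\ell_L(n^{1/D}p_i/\lambda_B)+\big(\log^+(n^{1/D}p_i)+M_1-L\big)^+ .$$

By Lemma 6.1 and (a)–(c), eventually all such $H$ satisfy

$$\Lambda(p(H))\le c_D+J(F)+2\theta+\sqrt{\theta M_0}+\frac{M_0}{L-M_1}.$$

Choose $\theta$ and then $L$.

If $J(F)=-\infty$, put $F_\alpha=(1-\alpha)F+\alpha\sigma/D$, and define $H_\alpha$ likewise. Then $J(F_\alpha)$ is finite. By monotone convergence, $J(F_\alpha)-\log(1-\alpha)\to-\infty$ as $\alpha\to0$. Since $p(H_\alpha)=(1-\alpha)p(H)$, the result follows from the first case applied to $F_\alpha$ with small $\alpha$. ||

**Proof of Theorem 5.1:**

Let $J^*=\sup_{\mathcal F}J$. It is finite, because $J$ is bounded above and $J(\sigma/D)>-\infty$. By (6.1) and Lemma 6.5 with $t=0$, for every $\delta>0$,

$$\Lambda(\hat p)\ge c_D+J^*-\delta\quad\text{eventually.} \tag{6.4}$$

Cover the compact set $\mathcal F$ by finitely many neighborhoods from Lemma 6.6, with $j=J^*+\delta$. Together with (6.4), this shows that $\Lambda(\hat p)\to c_D+J^*$.

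Now let $\mathcal C$ be a closed subset of $\mathcal F$ containing no maximizer of $J$. It can be covered by finitely many such neighborhoods, each with $j<J^*$. By (6.4), eventually $\hat F_n\notin\mathcal C$. This is impossible for $\mathcal C=\mathcal F$, so a maximizer $F^\circ$ exists. We have proved (ii).

Let $F$ be any maximizer, and let $\chi$ be continuous on $[0,1]$ with integral zero. Put $\psi(s)=s+\epsilon\int_0^s\chi$. For small $|\epsilon|$, the function $\psi\circ F$ belongs to $\mathcal F$, and

$$J(\psi\circ F)=J(F)+E\log\big(1+\epsilon\chi(F(Z))\big).$$

Hence $E\chi(F(Z))=0$, and $F(Z)$ is uniform.

If $F_1$ and $F_2$ are maximizers, so is their average, by concavity. All three have second moment $1/3$ under $P$, which forces $F_1(Z)=F_2(Z)$ almost surely. Taking $\mathcal C=\{F:\int|F-F^\circ|f\ge\delta\}$ now proves (i).

Finally, apply Lemma 6.5 to $F^\circ$ with $t>0$. By (6.1) and (ii), for every $\delta>0$, eventually

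$$t\mu_n(R)\ge\log\big(1+t\mu_n(R)\big)\ge J_t-J^*-\delta=\frac1D\int_Rf\log\Big(1+\frac t{\partial_DF^\circ}\Big)-\delta .$$

As $t\downarrow0$, the integral term divided by $t$ increases to $\int_Rg^\circ$. So $\mu_n(R)$ eventually exceeds any given number less than $\int_Rg^\circ$.

Taking $R=C$ gives $\int g^\circ\le1$. If equality holds, apply the same bound to all the open cells of a finite grid. Their $\mu_n$-measures add up to at most one, so each converges in probability to the corresponding integral of $g^\circ$. Since the grid may be arbitrarily fine, (iii) follows. ||
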